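\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ }
\newcommand{\subhead}[1]{\smallbreak\noindent\textit{#1}\ }

\title{Minimax Online Feedback Optimization\\ for Networks with Unobserved Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networks such as power grids, agents may implement a random affine function of the setpoint they receive. Lauand and Bernstein analyzed online feedback optimization in this setting, assuming that the random compliance matrix can be recovered at every step. If the optimizer moves by at most $\bar\gamma$ per step and measurement errors have size $\eps$, their mean-square error bound is at best of order $\bar\gamma^{1/2}+\eps$. Sharp analyses of stochastic gradient descent reduce the first term to $\bar\gamma^{2/3}$. We show that the minimax steady-state error in their setting has order $\bar\gamma^2+\eps^2$. We then remove the recovery assumption. If the compliance matrix has $p\ge4$ moments and the feasible sets contain balls of a fixed radius, the minimax error has order $\bar\gamma^2+\eps^{2-2/p}$. For bounded compliance matrices, the loss from not observing them is polylogarithmic in $1/\eps$. The controllers need only finite memory and finitely many probing inputs, all of them feasible.
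\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how accurately a feedback controller can track the optimal operating point of a network whose agents do not follow its commands. We use the model of Lauand and Bernstein \cite{LB}. At time $n$ the controller issues a setpoint $u_n\in\R^d$. The implemented input and the resulting output are
\begin{equation}\label{e:model}
x_n=A_{n+1}u_n+b_{n+1},\qquad y_n=Cx_n+Dr_n .
\end{equation}
The pairs $(A_n,b_n)$ are independent with a common unknown law $\nu$, the matrix $C$ is known, and $\{r_n\}$ is an unknown deterministic disturbance. The target is
\begin{equation}\label{e:problem}
\begin{gathered}
u_n^*=\operatorname*{arg\,min}_{u\in\U^{(n)}}F_n(u),\qquad F_n(u):=\int G_n(Au+b)\,d\nu(A,b),\\
G_n(x):=g_x^{(n)}(x)+g_y^{(n)}(Cx+Dr_n).
\end{gathered}
\end{equation}
After issuing $u_n$, the controller has the costs $g_x^{(n)},g_y^{(n)}$, the set $\U^{(n)}$, and measurements $\hat x_n,\hat y_n$ with errors of size $\eps$. It then selects $u_{n+1}\in\U^{(n)}$.

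The online feedback optimization (OFO) scheme of \cite{LB} is the projected stochastic gradient descent (SGD) recursion
\begin{equation}\label{e:LBalg}
u_{n+1}=\Proj_{\U^{(n)}}\big\{u_n-\alpha (A^\circ_{n+1})^\intercal[C^\intercal\nabla g_y^{(n)}(\hat y_n)+\nabla g_x^{(n)}(\hat x_n)]\big\},
\end{equation}
where $A^\circ_{n+1}$ is assumed to approximate the realized matrix $A_{n+1}$ to accuracy $\eps$. When $\|u^*_{n+1}-u_n^*\|\le\bar\gamma$, their main result \cite[Thms.~2.2 and 2.3]{LB} gives, up to constants,
\begin{equation}\label{e:LBbound}
\limsup_{N\to\infty}\E\|u_N-u_N^*\|^2\lesssim \alpha+\eps+\frac{\bar\gamma^2}{\alpha^2}+\frac{\bar\gamma\sqrt{\alpha+\eps}}{\alpha^{3/2}} .
\end{equation}
For every $\alpha$, the right-hand side is at least of order $\bar\gamma^{1/2}+\eps$.

Two questions remain. The first is whether random compliance must slow down tracking at all. The second is whether $A^\circ_{n+1}$ is needed. One measurement of $x_n$ supplies $d$ numbers, while $(A_{n+1},b_{n+1})$ has $d^2+d$ entries, so recovery requires special structure. For instance, let $d=1$ and let $A_n,b_n$ be independent Gaussians of unit variance. Even with perfect sensors, the conditional variance of $A_{n+1}$ given the data is $1/(1+u_n^2)$.

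\head{Contributions:} We answer both questions by determining the best steady-state mean-square error (MSE) that a controller can guarantee.
\begin{center}
\begin{tabular}{lll}
\toprule
Compliance matrix & Earlier bounds & This paper\\
\midrule
Recovered to accuracy $\eps$ & at best $\bar\gamma^{1/2}+\eps$ \cite{LB} & $\Theta(\bar\gamma^2+\eps^2)$\\
 & $\bar\gamma^{2/3}$ when $\eps=0$ \cite{CDH} & \\
Unobserved, $p\ge4$ moments & not covered & $\Theta(\bar\gamma^2+\eps^{2-2/p})$\\
Unobserved, bounded & not covered & $O(\bar\gamma^2+\eps^2\log^4(1/\eps))$\\
\bottomrule
\end{tabular}
\end{center}
The last two rows assume that each feasible set contains a ball of a fixed radius. Without that condition the minimax MSE is $\Theta(\bar\gamma^2+\eps)$. The last row is sharp up to a factor $(\log\log(1/\eps))^4$. Under the fourth moments assumed in \cite{LB}, the second row reads $\bar\gamma^2+\eps^{3/2}$. It improves both terms of \eqref{e:LBbound} with no access to the compliance matrix.

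The gain in $\bar\gamma$ has a simple source. The law $\nu$ does not drift, and everything that does drift is known or measured. The controller can therefore learn a model of $\nu$ and evaluate the current cost on it. This takes more memory and more gradient evaluations than \eqref{e:LBalg}, but still one plant measurement per step.

The main work concerns $\eps$. Without recovery, the data determine only the laws of $Au+b$ for feasible $u$, and only to accuracy $\eps$. This fixes the values of $F_n$ to accuracy $\eps$, and the usual strong convexity argument then gives an MSE of order $\eps$. Lemma~\ref{t:stability} shows that the gradient of $F_n$ is determined much more accurately than that argument suggests. Theorem~\ref{t:lower} shows that the resulting exponent is optimal.

\head{Relevant Literature:}
\subhead{Online feedback optimization.} The deterministic framework is developed in \cite{BDS}. The closest work is \cite{LB}, whose model and error criterion we adopt. Lauand and Dall'Anese \cite{LD} add expectation constraints and decision-dependent distributions. They track performatively stable points and obtain a bound of the form \eqref{e:LBbound}, with an extra term for the dual constraint sets.

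\subhead{Stochastic tracking.} Cutler, Drusvyatskiy and Harchaoui \cite{CDH} prove the bound $O(\alpha+\bar\gamma^2/\alpha^2)$ for SGD with unbiased gradients, which is $O(\bar\gamma^{2/3})$ after tuning. Khodadadian \cite{Kho} proves matching upper and lower bounds with this exponent for noisy affine oracles; see also \cite{BGZ}. Those lower bounds do not apply to \eqref{e:model}, where input and output measurements together separate the noise from the drift.

\subhead{Learning the response.} Reuse of stored samples is the idea behind sample average approximation \cite{SDR} and experience replay \cite{Lin}. In performative prediction, \cite{MPZ,LZ} fit a parametric response model and optimize it, for a static objective. Recovering $\nu$ from observations of $Au+b$ is the random coefficient regression problem. Our fitting step is a version of the minimum distance method of Beran and Millar \cite{BM}; a sliced Wasserstein version appears in \cite{LYH}. Estimation of the whole law from a limited range of regressors is severely ill-posed, and is studied in \cite{GG,CW}. We need only the gradients in \eqref{e:problem}, and are not aware of earlier sharp stability bounds for them. The probing rule borrows the notion of a known state from R-max \cite{BT}. The proofs use the classical Littlewood--Paley decomposition, Landau--Kolmogorov interpolation and two-point method.

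\head{Organization:} Section~\ref{s:main} gives the assumptions, the controllers and the upper and lower bounds. Section~\ref{s:conc} discusses limitations and open questions. All proofs are in the Appendix.

\section{Main Results}\label{s:main}

\subsection{Preliminaries}

\head{Notation:} Vectors carry the Euclidean norm and matrices the operator norm. For a random $X$, put $\|X\|_p=(\E\|X\|^p)^{1/p}$, with the essential supremum when $p=\infty$. The $\sigma$-field $\F_n$ contains the whole history up to the choice of $u_n$, including earlier measurements and the controller's randomization. The costs, the sets $\U^{(n)}$ and $u_0\in\U^{(0)}$ are deterministic. We write
\[
\tilde u_n=u_n-u_n^*,\qquad \psi_n=\|u_{n+1}^*-u_n^*\|,\qquad \Err=\limsup_{N\to\infty}\|\tilde u_N\|_2 ,
\]
so that $\Err^2$ is the steady-state MSE. The number $\bar\gamma$ is an upper bound on $\sup_n\psi_n$.

\head{Assumptions:} Fix $p\in\{4,5,\dots\}\cup\{\infty\}$.

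\head{(A1)} The gradients of $g_x^{(n)}$ and $g_y^{(n)}$ are $L_g$-Lipschitz and have norm at most $L_g$ at the origin.

\head{(A2)} Each $\U^{(n)}$ is a nonempty compact convex subset of $\{\|u\|\le b_\U\}$.

\head{(A3)} The pair $(A_{n+1},b_{n+1})$ has law $\nu$ and is independent of $\F_n$. The law $\nu$ belongs to the class $\cP$ of laws with $\|A\|_p\le\sigma$ and $\|b\|_4\le\sigma$. Also $\|r_n\|\le\sigma$.

\head{(A4)} For some $\eps\in[0,\frac12]$, both $\E[\|\hat x_n-x_n\|^4\mid\F_n]$ and $\E[\|\hat y_n-y_n\|^4\mid\F_n]$ are at most $\eps^4$.

\head{(A5)} Each $F_n$ is $\mu$-strongly convex on $\R^d$, with $\mu>0$.

\smallskip
Each of the two tracking theorems uses one further condition.

\head{(R)} \emph{Recovery.} At time $n$ the controller also has $A^\circ_{n+1}$ with $\|A^\circ_{n+1}-A_{n+1}\|_4\le\eps$.

\head{(I)} \emph{Interior.} Each $\U^{(n)}$ contains a closed ball of radius $\rho>0$, whose center may depend on $n$.

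\smallskip
The setting of \cite{LB} is covered by (A1)--(A5) with $p=4$, together with (R). The gradient bound at the origin is implicit in the proof of \cite[Lemma~2.1(iii)]{LB}. Condition (A5) holds whenever the $g_x^{(n)}$ are uniformly strongly convex, the $g_y^{(n)}$ are convex and $\E[A^\intercal A]\succ0$. It is thus weaker than the conditions of \cite{LB}, which require $\E[A]$ and $C\,\E[A]$ to have full column rank.

The letter $c$ denotes a positive constant that may change from line to line. It depends only on $d,p,\|C\|,\|D\|,L_g,b_\U,\sigma,\mu$, and on $\rho$ when (I) is assumed. The gradient $\nabla G_n$ is Lipschitz with constant $L:=L_g(1+\|C\|^2)$, and $\|\nabla G_n(0)\|\le c$. The gradient $\nabla F_n$ is Lipschitz with constant $\Lambda:=L\sigma^2$.

\subsection{Feedback with a Learned Compliance Model}

The latest measurements give an estimate of the entire function $G_n$:
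\[
\widehat G_n(x):=g_x^{(n)}(x)+g_y^{(n)}\big(\hat y_n+C(x-\hat x_n)\big).
\]
Let $\nu_n$ be a finitely supported model of $\nu$, built from the data available at time $n$, and put $\widehat F_n(u)=\int\widehat G_n(Au+b)\,d\nu_n$. Fix a step-size $\alpha\in(0,1/\Lambda]$, a number of inner steps $K\ge1$ and a batch size $B\ge1$. The controller keeps a state $v_n$, with $v_0=u_0$, and computes
\begin{equation}\label{e:alg}
w_0=\Proj_{\U^{(n)}}\{v_n\},\qquad w_{k+1}=\Proj_{\U^{(n)}}\{w_k-\alpha\widehat\nabla_k\},\qquad v_{n+1}=w_K .
\end{equation}
Here $\widehat\nabla_k$ is the average of $A^\intercal\nabla\widehat G_n(Aw_k+b)$ over $B$ fresh independent draws from $\nu_n$. These draws are simulated and do not involve the plant. We allow $B=\infty$, meaning $\widehat\nabla_k=\nabla\widehat F_n(w_k)$. Set $\Upsilon=(1-\alpha\mu)^K$.

Under (R), a model is obtained by storing samples. Choose a memory size $M\in\{1,2,\dots,\infty\}$, let $M_n=\min\{n+1,M\}$, and let $\nu_n$ be the empirical law of
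\begin{equation}\label{e:replay}
(A^\circ_{k+1},b^\circ_{k+1}),\quad 0\le k<M_n,\qquad\text{where } b^\circ_{k+1}:=\hat x_k-A^\circ_{k+1}u_k .
\end{equation}

\begin{theorem}\label{t:replay}
Assume (A1)--(A5) and (R). Run \eqref{e:alg} with the model \eqref{e:replay}, and issue $u_n=v_n$. Then for all $N$,
\[
\|\tilde u_N\|_2\le\Upsilon^N\|\tilde u_0\|+\sum_{n=0}^{N-1}\Upsilon^{N-1-n}\Big[\psi_n+\frac{c(1-\Upsilon)}{\sqrt{M_n}}\Big]+c\sqrt{\alpha/B}+c\eps .
\]
In particular, $\Err\le\bar\gamma/(1-\Upsilon)+c\big(\sqrt{\alpha/B}+M^{-1/2}+\eps\big)$.
\end{theorem}

\subsection{Tracking without Recovery}

For a law $\nu$ of $(A,b)$, let $\nu^u$ be the law of $Au+b$. We compare laws on $\R^d$ by the transport metric
\[
W(P,P')=\inf_{X\sim P,\,X'\sim P'}\E\,\varrho(X,X'),\qquad \varrho(x,x')=\|x-x'\|+\big\|\,\|x\|x-\|x'\|x'\big\| .
\]
It is a variant of the second-order Fortet--Mourier metric used in stochastic programming \cite{Rom}. For $0<\delta\le1$ define
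\[
\omega_p(\delta)=\delta^{1-1/p}\quad(p<\infty),\qquad \omega_\infty(\delta)=\delta\log^2(e/\delta),
\]
and put $\omega_p(0)=0$. The next lemma takes the place of (R). It says that a model which reproduces the observable responses also reproduces the gradient.

\begin{lemma}\label{t:stability}
Let $\U\subseteq\{\|u\|\le b_\U\}$ be convex and contain a closed ball of radius $\rho$. Let $G$ have an $L$-Lipschitz gradient with $\|\nabla G(0)\|\le c$. Let $\nu,\nu'\in\cP$ and $\Delta=\sup_{u\in\U}W(\nu^u,\nu'^u)$. Then for every $\delta\in(0,1]$,
\[
\sup_{u\in\U}\Big\|\int A^\intercal\nabla G(Au+b)\,d(\nu-\nu')\Big\|\le c\,\omega_p(\delta)\Big(1+\frac\Delta\delta\Big).
\]
\end{lemma}

We build such a model in three steps, governed by a resolution $h\in(0,\frac12]$.

\head{Grid:} On each of the spaces $\R^d$ and $\R^{d\times d}$, partition the ball of radius $1/h$ into finitely many Borel sets of diameter at most $h$. In $\R^d$, use at most $ch^{-2d}$ sets. Let $Q$ map each set to a point of least norm in its closure, and map the exterior of the ball to $0$. Then
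\begin{equation}\label{e:Q}
\|Q(x)\|\le\|x\|,\qquad \|x-Q(x)\|\le h(1+\|x\|^2).
\end{equation}
Let $\cP_h$ consist of the laws in $\cP$ supported on the finite range of $(A,b)\mapsto(Q(A),Q(b))$.

\head{Probing:} Partition $\{\|u\|\le b_\U\}$ into cells $V_1,\dots,V_J$ of diameter at most $h$, with $J\le ch^{-d}$, and fix $z_i\in V_i$. Give each cell an initially empty buffer of capacity $M=\lceil h^{-3d-2}\rceil$. At time $n$, after storing any measurement that is due, proceed as follows.
\begin{itemize}
\item If every cell that meets $\U^{(n)}$ has a full buffer, issue $u_{n+1}=v_{n+1}$.
\item Otherwise, take the first cell $V_i$ that meets $\U^{(n)}$ and is not full. Issue a point $u_{n+1}\in V_i\cap\U^{(n)}$ chosen by a fixed rule, and store $\hat x_{n+1}$ in buffer $i$.
\end{itemize}
Let $\cN$ be the set of times $n$ at which the second case occurs. It is determined by the sets $\U^{(n)}$, so it is not random. Each probe fills one place in a buffer, so $|\cN|\le JM$.

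\head{Fitting:} Let $\widehat P_i$ be the empirical law of buffer $i$ once it is full. Choose
\begin{equation}\label{e:fit}
\nu_n\in\operatorname*{arg\,min}_{\nu'\in\cP_h}\ \max_{i\text{ full at time }n}W(\nu'^{z_i},\widehat P_i).
\end{equation}
This is a finite linear program in the weights of $\nu'$ and the transport plans. Ties are broken by the least Euclidean norm of the weights. Before any buffer is full, $\nu_n$ is the point mass at $(0,0)$. The program is solved at most $J$ times. The state $v_n$ is updated by \eqref{e:alg} at every time, including probing times.

\begin{theorem}\label{t:main}
Assume (A1)--(A5) and (I). The controller above satisfies $u_{n+1}\in\U^{(n)}$ for all $n$, and makes $|\cN|\le ch^{-4d-2}$ probes in total. For every $N\ge1$ with $N-1\notin\cN$,
\[
\|\tilde u_N\|_2\le\Upsilon^N\|\tilde u_0\|+\sum_{n=0}^{N-1}\Upsilon^{N-1-n}\big[\psi_n+c(1-\Upsilon)\mathbf 1\{n\in\cN\}\big]+c\sqrt{\alpha/B}+c\,\omega_p(\eps+h).
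\]
In particular,
\begin{equation}\label{e:main}
\Err\le\frac{\bar\gamma}{1-\Upsilon}+c\sqrt{\alpha/B}+c\,\omega_p(\eps+h).
\end{equation}
\end{theorem}

\head{Choice of parameters:} Suppose $\bar\gamma\le\frac12$ and $\bar\gamma+\eps>0$. Take $\alpha=1/\Lambda$, $K=1$, $h=\max\{\eps,\bar\gamma^2\}$ and $B\ge(\bar\gamma+\omega_p(\eps))^{-2}$. Then \eqref{e:main} gives
\[
\limsup_{N\to\infty}\E\|u_N-u_N^*\|^2\le c\big[\bar\gamma^2+\omega_p(\eps)^2\big].
\]
Likewise, $B,M\ge(\bar\gamma+\eps)^{-2}$ in Theorem~\ref{t:replay} gives $c[\bar\gamma^2+\eps^2]$. Larger $B$ or $M$ and smaller $h$ preserve these bounds, so precise knowledge of $\bar\gamma$ and $\eps$ is unnecessary. Increasing $K$ drives the coefficient of $\bar\gamma$ in \eqref{e:main} to one.

With $K=B=1$, the recursion uses one gradient per step, as \eqref{e:LBalg} does. A step-size of order $\bar\gamma^{2/3}$ then gives an MSE of order $\bar\gamma^{2/3}+\eps^2$ with recovery, and $\bar\gamma^{2/3}+\eps^{3/2}$ without it when $p=4$. Both still improve on \eqref{e:LBbound}.

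\subsection{Fundamental Limits}

A \emph{controller} is any rule, possibly randomized, that selects $u_{n+1}\in\U^{(n)}$ from the setpoints, measurements, costs and sets up to time $n$. It also receives the matrices $A^\circ_{k+1}$, $k\le n$, when (R) is assumed. Its memory and computation are unrestricted. A \emph{standard instance} is one that satisfies (A1)--(A5) with scalar input and output, $C=D=1$, $\U^{(n)}\equiv[0,1]$, $L_g=1$, $\sigma=2$ and $\mu=1/8$. It is \emph{static} if its costs and disturbance do not depend on $n$.

\begin{theorem}\label{t:lower}
There are $c_0,\eps_0>0$, depending only on $p$, such that the following hold for every controller, every $\bar\gamma\in[0,\frac12]$ and every $\eps\in(0,\eps_0]$.
\begin{enumerate}
\item[(i)] Some standard instance with exact measurements, exact recovery and $\sup_n\psi_n\le\bar\gamma$ has $\Err\ge\bar\gamma$.
\item[(ii)] Some static standard instance satisfying (R) has $\Err\ge\eps/4$.
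\item[(iii)] If the matrices $A_n^\circ$ are not supplied, some static standard instance has
\[
\Err\ge c_0\,\eps^{1-1/p}\quad(p<\infty),\qquad \Err\ge c_0\,\eps\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big)^2\quad(p=\infty).
\]
Its measurement errors are bounded by $\eps$ and have mean zero given $\F_n$.
\end{enumerate}
\end{theorem}

Since a maximum of two terms is at least half their sum, these bounds give the minimax orders stated in the Introduction. Part (i) also shows that the limiting coefficient one on $\bar\gamma$ is exact. The instances have strongly convex costs and $\E[A]\ne0$, so they meet the convexity and rank conditions of \cite{LB}. They extend to any dimension by appending compliant, exactly measured coordinates with quadratic costs.

\head{Role of (I):} A thin feasible set leaves little room for probing, and the optimal error is then larger.

\begin{proposition}\label{t:thin}
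Assume only (A1)--(A5). In the controller of Theorem~\ref{t:main}, replace \eqref{e:alg} by a measurable choice of $v_{n+1}\in\operatorname*{arg\,min}_{\U^{(n)}}\widehat F_n$. Then $\Err\le\bar\gamma+c\sqrt{\eps+h}$. Conversely, every controller without recovery has $\Err\ge\sqrt\eps/3$ on some static instance that is standard except that $\U^{(n)}\equiv[0,\sqrt\eps]$.
\end{proposition}

\section{Conclusions}\label{s:conc}

When the compliance law is fixed, its randomness need not affect the steady-state cost of drift. Recovery of the compliance matrix is also unnecessary, and the loss from doing without it is set by the tails of that matrix. Several questions are left open.
\begin{itemize}
\item The optimality proved here concerns the steady state. The number of probes and the size of \eqref{e:fit} are polynomial in $1/h$, with exponents that grow with $d$. As it stands, the controller of Theorem~\ref{t:main} is impractical for large networks. How much can be saved when agents respond independently?
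\item For bounded compliance, our upper and lower bounds on $\Err$ differ by a factor $(\log\log(1/\eps))^2$. What is the exact order?
\item If $\nu$ drifts, stored data must eventually be discarded. What is the minimax error when the compliance law and the disturbance move at different speeds?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BM} R.~Beran and P.~W. Millar. Minimum distance estimation in random coefficient regression models. \emph{Ann. Statist.}, 22(4):1976--1992, 1994.
\bibitem{BDS} A.~Bernstein, E.~Dall'Anese, and A.~Simonetto. Online primal-dual methods with measurement feedback for time-varying convex optimization. \emph{IEEE Trans. Signal Process.}, 67(8):1978--1991, 2019.
\bibitem{BGZ} O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Oper. Res.}, 63(5):1227--1244, 2015.
\bibitem{BT} R.~I. Brafman and M.~Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{J. Mach. Learn. Res.}, 3:213--231, 2002.
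\bibitem{CDH} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic optimization under distributional drift. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2108.07356.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{GG} C.~Gaillac and E.~Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584, 2019.
\bibitem{Kho} S.~Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.
\bibitem{LB} C.~K. Lauand and A.~Bernstein. Stochastic online feedback optimization for networks of non-compliant agents. arXiv:2508.21414, 2025.
\bibitem{LD} C.~K. Lauand and E.~Dall'Anese. Online feedback optimization for constrained stochastic problems with decision-dependent distributions. arXiv:2606.19284, 2026.
\bibitem{LYH} K.~Lim, T.~Ye, and F.~Han. A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654, 2025.
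\bibitem{LZ} L.~Lin and T.~Zrnic. Plug-in performative optimization. arXiv:2305.18728, 2023.
\bibitem{Lin} L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. \emph{Mach. Learn.}, 8:293--321, 1992.
\bibitem{MPZ} J.~Miller, J.~C. Perdomo, and T.~Zrnic. Outside the echo chamber: optimizing the performative risk. In \emph{Proc. ICML}, 2021.
\bibitem{Nik} S.~M. Nikol'skii. \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.
\bibitem{Rom} W.~R\"omisch. Stability of stochastic programming problems. In \emph{Stochastic Programming}, Handbooks Oper. Res. Management Sci.~10. Elsevier, 2003.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming}. SIAM, 2009.
\bibitem{CW} \emph{Sharp stability for restricted Cram\'er--Wold projections}. arXiv:2612.32456, 2026.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
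\end{thebibliography}

\appendix
\section{Technical Proofs}

We first prove the stability lemma, then the tracking bounds, and finally the lower bounds.

\subsection{Stability of the gradient}

In the identity
\[
\|x\|x-\|x'\|x'=\tfrac12(\|x\|+\|x'\|)(x-x')+\tfrac12(\|x\|-\|x'\|)(x+x'),
\]
the two terms on the right have nonnegative inner product, and the second is no longer than the first. Hence
\begin{equation}\label{e:rho}
\tfrac12(1+\|x\|+\|x'\|)\|x-x'\|\le\varrho(x,x')\le(1+\|x\|+\|x'\|)\|x-x'\| .
\end{equation}
The lower bound and the mean value theorem give
\begin{equation}\label{e:dual}
\Big|\int H\,d(P-P')\Big|\le2a\,W(P,P')\qquad\text{if }\|\nabla H(x)\|\le a(1+\|x\|)\text{ for all }x.
\end{equation}
The upper bound and Cauchy--Schwarz give, for any coupling $X\sim P$, $X'\sim P'$,
\begin{equation}\label{e:couple}
W(P,P')\le(1+\|X\|_2+\|X'\|_2)\|X-X'\|_2 .
\end{equation}

We use two classical inequalities. \emph{Bernstein's inequality} \cite[Ch.~3]{Nik}: if $f$ is bounded and its Fourier transform is supported in $\{\|\xi\|\le r\}$, its directional derivatives satisfy $\sup|\partial_yf|\le r\|y\|\sup|f|$. \emph{Markov's inequality} \cite[Ch.~4]{DL}: a polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le2k^2\tau^{-1}\max_{[0,\tau]}|P|$.

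Fix a real Schwartz function $\chi$ on $\R^d$ with $\int\chi=1$ and Fourier transform supported in the unit ball.

\begin{proof}[Proof of Lemma~\ref{t:stability}]
The idea is to split $G$ into frequency bands and to pass from values to derivatives on a different interval for each band.

\subhead{Step 1: decomposition.} For $j\ge0$ put $G^{[j]}(x)=\int G(x-2^{-j}y)\chi(y)\,dy$. Since $\nabla G$ is Lipschitz,
\begin{equation}\label{e:smooth}
\sup_x\|\nabla G^{[j]}(x)-\nabla G(x)\|\le c2^{-j}.
\end{equation}
The function $\partial_y^2G^{[j]}$ is the convolution of the bounded weak derivative $\partial_y^2G$ with $2^{jd}\chi(2^j\,\cdot)$. It is bounded by $c\|y\|^2$, and its Fourier transform is supported in the ball of radius $2^j$. Let $H_0=G^{[0]}$ and $H_j=G^{[j]}-G^{[j-1]}$ for $j\ge1$. By \eqref{e:smooth} and repeated use of Bernstein's inequality,
\begin{equation}\label{e:H}
\|\nabla H_j(x)\|\le c2^{-j}(1+\|x\|),\qquad |\partial_y^kH_j(x)|\le c2^{j(k-2)}\|y\|^k\quad(k\ge2),
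\end{equation}
with $c$ independent of $j$ and $k$.

\subhead{Step 2: one band.} Fix $u,w\in\U$. For $t\in[0,1]$ define
\[
\theta_j(t)=\int H_j\big(A(u+t(w-u))+b\big)\,d(\nu-\nu').
\]
Convexity of $\U$, \eqref{e:dual} and \eqref{e:H} give $|\theta_j(t)|\le c2^{-j}\Delta$. Let $k$ be an integer with $2\le k\le p$, and put $R=2b_\U\sigma$. The moment bound on $A$ justifies differentiating $k$ times under the integral, and yields $|\theta_j^{(k)}(t)|\le c2^{j(k-2)}R^k$.

Take $0<s\le2^j$ and $\tau=2^{-j}s\le1$. On $[0,\tau]$, the Taylor polynomial of $\theta_j$ at $0$ of degree $k-1$ is bounded by $c2^{-j}\Delta+c4^{-j}(Rs)^k/k!$. Markov's inequality gives
\begin{equation}\label{e:band}
|\theta_j'(0)|\le\frac{ck^2}{s}\Big[\Delta+2^{-j}\frac{(Rs)^k}{k!}\Big].
\end{equation}

\subhead{Step 3: summation.} Let $j_0=\lfloor\log_2(1/\delta)\rfloor$. If $p<\infty$, use $k=p$ and $s=(2^j\delta)^{1/p}$, which is at most $1$ for $j\le j_0$. Then \eqref{e:band} gives
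\[
\sum_{j=0}^{j_0}|\theta_j'(0)|\le c(\Delta+\delta)\sum_{j\ge0}(2^j\delta)^{-1/p}\le c(\Delta+\delta)\delta^{-1/p}.
\]
If $p=\infty$, use $k=2+\lceil\log(1/\delta)\rceil$ and $s=\min\{2^j,k/(e^2R)\}$. Then $(Rs)^k/k!\le(eRs/k)^k\le e^{-k}\le\delta$. Since $j_0+1\le2k$,
\[
\sum_{j=0}^{j_0}|\theta_j'(0)|\le ck^2(\Delta+\delta)\sum_{j=0}^{j_0}\Big(2^{-j}+\frac{e^2R}{k}\Big)\le c(\Delta+\delta)\log^2(e/\delta).
\]

Write $Z=\int A^\intercal\nabla G(Au+b)\,d(\nu-\nu')$. We have $\sum_{j\le j_0}H_j=G^{[j_0]}$ and $2^{-j_0}\le2\delta$. By \eqref{e:smooth}, $(w-u)^\intercal Z$ differs from $\sum_{j\le j_0}\theta_j'(0)$ by at most $c\delta$. Thus in both cases
\[
|(w-u)^\intercal Z|\le c\,\omega_p(\delta)(1+\Delta/\delta)\qquad\text{for all }w\in\U.
\]
If $Z\neq0$, apply this to $w=\bar w\pm\rho Z/\|Z\|$, where $\bar w$ is the center of the ball in $\U$. Subtracting bounds $2\rho\|Z\|$ by twice the right-hand side.
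\end{proof}

\subsection{Tracking bounds}

Define
\[
\eta_n=\sup_{u\in\U^{(n)}}\|\nabla\widehat F_n(u)-\nabla F_n(u)\|,\qquad \zeta_n=L_g\|C\|\,\|(\hat y_n-y_n)-C(\hat x_n-x_n)\| .
\]
By \eqref{e:model}, (A1) and (A4),
\begin{equation}\label{e:zeta}
\sup_x\|\nabla\widehat G_n(x)-\nabla G_n(x)\|\le\zeta_n,\qquad\|\zeta_n\|_4\le c\eps .
\end{equation}
The next lemma reduces both theorems to bounds on $\eta_n$. Because $\eta_n$ is a supremum over $u$, the model need not be independent of the iterates.

\begin{lemma}\label{t:recursion}
Assume (A1)--(A5), and suppose $\E\int(\|A\|^4+\|b\|^4)\,d\nu_n\le c$ for all $n$. Then \eqref{e:alg} satisfies
\[
\|v_N-u_N^*\|_2\le\Upsilon^N\|\tilde u_0\|+\sum_{n=0}^{N-1}\Upsilon^{N-1-n}\Big[\psi_n+\frac{1-\Upsilon}{\mu}\|\eta_n\|_2\Big]+c\sqrt{\alpha/B}.
\]
\end{lemma}

\begin{proof}
Put $q=1-\alpha\mu\in[0,1)$. The map $u\mapsto u-\alpha\nabla F_n(u)$ is $q$-Lipschitz, and $u_n^*=\Proj_{\U^{(n)}}\{u_n^*-\alpha\nabla F_n(u_n^*)\}$. Projections are nonexpansive, so
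\[
\|w_{k+1}-u_n^*\|\le\big\|w_k-u_n^*-\alpha\big(\widehat\nabla_k-\nabla F_n(u_n^*)\big)\big\| .
\]
Condition on everything that precedes the draws for $\widehat\nabla_k$. The conditional mean of the vector on the right has norm at most $q\|w_k-u_n^*\|+\alpha\eta_n$. For $\|u\|\le b_\U$, \eqref{e:zeta} gives
\[
\|A^\intercal\nabla\widehat G_n(Au+b)\|^2\le c(1+\zeta_n^4+\|A\|^4+\|b\|^4).
\]
The expected conditional variance is therefore at most $c_1\alpha^2/B$, for a constant $c_1$.

Let $e_k=\|w_k-u_n^*\|_2$ and $z=\sqrt{c_1\alpha/(\mu B)}$, so that $c_1\alpha^2/B=(1-q)z^2\le(1-q^2)z^2$. Put $t=q(e_k-z)_++\alpha\|\eta_n\|_2$. By Minkowski's inequality,
\[
e_{k+1}^2\le(qe_k+\alpha\|\eta_n\|_2)^2+(1-q^2)z^2\le(qz+t)^2+(1-q^2)z^2\le(z+t)^2 .
\]
Hence $(e_{k+1}-z)_+\le q(e_k-z)_++\alpha\|\eta_n\|_2$. Iterate this $K$ times, and use $e_0\le\|v_n-u_n^*\|_2$ and $\|v_{n+1}-u_{n+1}^*\|_2\le e_K+\psi_n$. For $a_n=(\|v_n-u_n^*\|_2-z)_+$ we obtain
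\[
a_{n+1}\le\Upsilon a_n+\psi_n+(1-\Upsilon)\|\eta_n\|_2/\mu .
\]
Iterating over $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:replay}]
We have $b^\circ_{k+1}-b_{k+1}=(\hat x_k-x_k)-(A^\circ_{k+1}-A_{k+1})u_k$, so $\|b^\circ_{k+1}-b_{k+1}\|_4\le c\eps$. With (R) and (A3), this verifies the moment condition of Lemma~\ref{t:recursion}.

Let $f_u(A,b)=A^\intercal\nabla G_n(Au+b)$. For a stored pair $(A^\circ,b^\circ)$ with true value $(A,b)$, and all $\|u\|\le b_\U$,
\begin{multline*}
\|(A^\circ)^\intercal\nabla\widehat G_n(A^\circ u+b^\circ)-f_u(A,b)\|\\
\le c\|A^\circ\|\big(\zeta_n+\|A^\circ-A\|+\|b^\circ-b\|\big)+c\|A^\circ-A\|(1+\|A\|+\|b\|).
\end{multline*}
By H\"older's inequality the right-hand side has $L_2$ norm at most $c\eps$. Thus $\|\eta_n\|_2\le c\eps+\sum_{i=1}^d\|S_i\|_2$, where $f_u^i$ is the $i$th coordinate of $f_u$ and
\[
S_i=\sup_{\|u\|\le b_\U}\Big|\frac1{M_n}\sum_{k=1}^{M_n}f^i_u(A_k,b_k)-\int f^i_u\,d\nu\Big| .
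\]
The functions $f_u^i$ are deterministic. They satisfy $|f_u^i|\le\ell$ and $|f_u^i-f_{u'}^i|\le\ell\|u-u'\|$, where $\ell=c(1+\|A\|^2+\|b\|^2)$ has $\|\ell\|_2\le c$. For such a class, indexed by a bounded subset of $\R^d$, the bracketing maximal inequality gives $\E S_i\le c\|\ell\|_2/\sqrt{M_n}$ \cite[Example~19.7 and Corollary~19.35]{vdV}.

Replacing one sample $(A,b)$ by $(A',b')$ changes $S_i$ by at most $[\ell(A,b)+\ell(A',b')]/M_n$. The Efron--Stein inequality therefore gives $\operatorname{Var}S_i\le2\|\ell\|_2^2/M_n$. We conclude that $\|\eta_n\|_2\le c(\eps+M_n^{-1/2})$. Both claims follow from Lemma~\ref{t:recursion} and the geometric series formula.
\end{proof}

We next show that the fitted model reproduces the observable responses.

\begin{lemma}\label{t:fit}
Assume (A1)--(A4), and use the probing rule and the model \eqref{e:fit}. For $n\notin\cN$, the quantity $\Delta_n=\sup_{u\in\U^{(n)}}W(\nu_n^u,\nu^u)$ satisfies $\|\Delta_n\|_2\le c(\eps+h)$.
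\end{lemma}

\begin{proof}
Let $i$ be a cell that is full at time $n$, and let $\mathcal T_i$ be the deterministic set of the $M$ times whose measurements it stores. For $k\in\mathcal T_i$ put
\[
X_k=A_{k+1}z_i+b_{k+1},\qquad Y_k=Q(X_k),\qquad \xi_k=\varrho(\hat x_k,Y_k).
\]
The $Y_k$ are i.i.d. Let $\bar P_i$ be their law and $\widetilde P_i$ their empirical law. By \eqref{e:Q} and \eqref{e:couple}, $W(\bar P_i,\nu^{z_i})\le ch$. Therefore
\begin{equation}\label{e:split}
W(\widehat P_i,\nu^{z_i})\le\frac1M\sum_{k\in\mathcal T_i}\xi_k+W(\widetilde P_i,\bar P_i)+ch .
\end{equation}

Since $\|u_k-z_i\|\le h$,
\[
\|\hat x_k-Y_k\|\le\|\hat x_k-x_k\|+h\|A_{k+1}\|+h(1+\|X_k\|^2).
\]
Conditional Cauchy--Schwarz and \eqref{e:rho} give $\E[\xi_k\mid\F_k]\le c(\eps+h)$. Also $\xi_k\le(1+\|\hat x_k\|+\|X_k\|)^2$, so $\E\xi_k^2\le c$. Each $\xi_k$ is $\F_{k+1}$-measurable. By orthogonality of martingale differences,
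\[
Z_i:=\frac1M\sum_{k\in\mathcal T_i}\big(\xi_k-\E[\xi_k\mid\F_k]\big)\qquad\text{satisfies}\qquad\E Z_i^2\le c/M .
\]

Let $\mathcal Y$ be the range of $Q$ in $\R^d$. Leaving common mass in place and routing the rest through the origin gives
\[
W(\widetilde P_i,\bar P_i)\le\sum_{y\in\mathcal Y}\varrho(y,0)\,|\widetilde P_i(y)-\bar P_i(y)|.
\]
By Cauchy--Schwarz, the binomial variance formula and $\|Y_k\|_4\le c$,
\[
\E\,W(\widetilde P_i,\bar P_i)^2\le\frac{|\mathcal Y|}{M}\sum_{y\in\mathcal Y}\varrho(y,0)^2\bar P_i(y)\le\frac{ch^{-2d}}{M}.
\]
Let $\Xi=\max_iW(\widehat P_i,\nu^{z_i})$, the maximum being over the cells full at time $n$. Bounding a maximum of squares by their sum, \eqref{e:split} yields
\[
\|\Xi\|_2\le c(\eps+h)+c\sqrt{Jh^{-2d}/M}\le c(\eps+h).
\]

Let $\bar\nu$ be the law of $(Q(A),Q(b))$ under $\nu$. By \eqref{e:Q} and \eqref{e:couple}, $\bar\nu\in\cP_h$ and $W(\bar\nu^{z_i},\nu^{z_i})\le ch$. The optimal value in \eqref{e:fit} is thus at most $\Xi+ch$. Hence $W(\nu_n^{z_i},\nu^{z_i})\le2\Xi+ch$ for every full cell.

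Since $n\notin\cN$, every $u\in\U^{(n)}$ lies in a full cell $V_i$. By \eqref{e:couple}, $W(\nu'^u,\nu'^{z_i})\le ch$ for all $\nu'\in\cP$. It follows that $\Delta_n\le2\Xi+ch$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Feasibility and the bound on $|\cN|$ hold by construction. Since $\nu_n\in\cP$, Lemma~\ref{t:recursion} applies. By \eqref{e:zeta},
\[
\eta_n\le\sigma\zeta_n+\sup_{u\in\U^{(n)}}\Big\|\int A^\intercal\nabla G_n(Au+b)\,d(\nu_n-\nu)\Big\| .
\]
The supremum is always at most $c$, so $\|\eta_n\|_2\le c$ for all $n$. For $n\notin\cN$, apply Lemma~\ref{t:stability} to each realization of $\nu_n$, with $\delta=\eps+h$. Lemma~\ref{t:fit} and $\omega_p(\delta)\ge\delta$ give
\[
\|\eta_n\|_2\le c\eps+c\,\omega_p(\delta)\big(1+\|\Delta_n\|_2/\delta\big)\le c\,\omega_p(\eps+h).
\]
Insert these bounds in Lemma~\ref{t:recursion}, and note that $u_N=v_N$ when $N-1\notin\cN$. This proves the finite-time bound. Since $\cN$ is finite, its contribution vanishes as $N\to\infty$, and \eqref{e:main} follows.
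\end{proof}

\subsection{Lower bounds}

We use the following two-point argument. Suppose two static instances have the same costs and feasible set, and the same conditional law of the observations given the observed past and the current setpoint. Then $u_N$ has the same law in both. If their optimizers are $a$ and $a'$, then $\|u_N-a\|_2+\|u_N-a'\|_2\ge|a-a'|$. Hence one of the two instances has
\begin{equation}\label{e:two}
\Err\ge|a-a'|/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lower} (i) and (ii)]
Take $A_n=A_n^\circ=1$, $b_n=0$ and $g_x(x)=g_y(x)=x^2/4$. Then $u_n^*=-r_n/2$ for $r_n\in[-2,0]$.

For (i), let $r_n=-1$ for even $n$ and $r_n=-1\pm2\bar\gamma$ for odd $n$. The law of $u_n$ depends only on $r_0,\dots,r_{n-1}$. We can therefore choose the signs inductively so that $|\E u_n-u_n^*|\ge\bar\gamma$ for every odd $n$.

For (ii), compare $r_n\equiv0$ and exact measurements with $r_n\equiv-\eps$, $\hat x_n=x_n$ and $\hat y_n=y_n+\eps$. The observations coincide and the optimizers differ by $\eps/2$. Apply \eqref{e:two}.
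\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower} (iii)]
We construct two laws that differ in the dependence between $A$ and $b$, and a sensor error that hides the difference at every feasible setpoint. Constants in this proof depend only on $p$.

\subhead{Step 1: costs.} Fix a nonzero real even Schwartz function $\phi$ with $|\phi''|\le1/4$, whose Fourier transform $\widehat\phi$ is supported in $\{1\le|\xi|\le2\}$. Set
\[
r_n\equiv0,\qquad g_x(x)=x^2/4+\phi(x),\qquad g_y(y)=y^2/4 .
\]
Both costs are strongly convex and satisfy (A1) with $L_g=1$. Their sum $G(x)=x^2/2+\phi(x)$ has $3/4\le G''\le5/4$.

Define $\phi_j$ by $\widehat\phi_j(\xi)=\widehat\phi(\xi)/(i\xi)^j$. These are real Schwartz functions, with $\phi_0=\phi$ and $\phi_j'=\phi_{j-1}$, and each integrates to zero against every polynomial.

For finite $s\ge4$, let $\lambda_s$ be the probability density proportional to $(1+x^2)^{-(s+2)/2}$. The substitution $x=\tan t$ shows that $\int|x|^s\lambda_s=1$. Write $\lambda=\lambda_4$. We have
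\begin{equation}\label{e:tails}
\lambda(x-t)\le8(1+t^2)^3\lambda(x),\qquad|\phi_j(x)|\le cj^6\lambda(x)\quad(j\ge1).
\end{equation}
The first bound follows from $1+x^2\le2(1+(x-t)^2)(1+t^2)$. The second follows by Fourier inversion, since $(1-\partial_\xi^2)^3\widehat\phi_j$ has $L_1$ norm at most $cj^6$.

\subhead{Step 2: ingredients.} We choose a probability density $\pi\ge\frac12\mathbf 1_{[0,1]}$ under which $\|A\|_p\le2$, a real Schwartz function $\kappa$ with $\int\kappa=1$, and a polynomial $T(u)=\sum_{j=1}^kt_ju^j$ with $t_1<0$. Define
\[
\Pi(a,b)=\sum_{j=1}^kt_j\kappa^{(j)}(a)\phi_j(b),\qquad \Gamma_u(x)=T(u)\int\kappa(a)\phi_1(x-au)\,da .
\]
The choices will ensure that
\begin{equation}\label{e:cond}
\eps|\Pi(a,b)|\le c\,\pi(a)\lambda(b),\qquad|\Gamma_u(x)|\le c\,\lambda(x)\quad(0\le u\le1).
\end{equation}

\emph{Finite $p$.} Let $R=\eps^{-1/p}$. With $\chi$ the kernel fixed above, in dimension one, take
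\[
\pi(a)=(1-\eps)\mathbf 1_{[0,1]}(a)+\frac\eps R\lambda_p\Big(\frac aR\Big),\qquad\kappa(a)=\frac1R\chi\Big(\frac aR\Big),\qquad T(u)=-Ru .
\]
Then $\int|a|^p\pi\le1+\eps R^p=2$. We have $\Pi(a,b)=-R^{-1}\chi'(a/R)\phi_1(b)$ and $|\chi'|\le c\lambda_p$, which gives the first bound in \eqref{e:cond}.

For the second bound, put $s=Ru$, so that $\Gamma_u(x)=-s\int\chi(a)\phi_1(x-as)\,da$. Its Fourier transform is $-s\widehat\chi(s\xi)\widehat\phi_1(\xi)$, which vanishes identically if $s\ge1$. If $s<1$, then \eqref{e:tails} gives
\[
|\Gamma_u(x)|\le c\lambda(x)\int|\chi(a)|(1+a^2)^3\,da\le c\lambda(x).
\]
In this case $\eps|t_1|=\eps^{1-1/p}$.

\emph{Bounded compliance.} Let $\ell=\log(1/\eps)$, $k=\lfloor\ell/\log\ell\rfloor$ and $\pi=\mathbf 1_{[0,1]}$. Take $T(u)=\mathsf T_k(1-2u)-1$, where $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. Then $|T|\le2$ on $[0,1]$ and $t_1=-2k^2$. The roots of $\mathsf T_k(1-2u)$ are positive, so its coefficients alternate in sign and $\sum_j|t_j|\le\mathsf T_k(3)\le6^k$.

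Fix a smooth probability density $\kappa_0$ supported in $[0,1]$. Let $\kappa$ be the convolution of $k+1$ copies of $(k+1)\kappa_0((k+1)\,\cdot)$. It is a smooth probability density supported in $[0,1]$, so \eqref{e:tails} gives the second bound in \eqref{e:cond}.

For $j\le k$, place one derivative on each of $j$ factors of the convolution, and bound one remaining factor in supremum norm. Young's inequality gives $\sup|\kappa^{(j)}|\le(ck)^{k+1}$. With \eqref{e:tails}, this yields $|\Pi(a,b)|\le(c_2k)^k\pi(a)\lambda(b)$ for an absolute constant $c_2$. For small $\eps$ we have $c_2k\le\ell$, so $(c_2k)^k\le\ell^k\le1/\eps$. This is the first bound in \eqref{e:cond}. In this case $\eps|t_1|=2\eps k^2$.

\subhead{Step 3: two laws.} For a small constant $\beta>0$, let $\nu_0$ and $\nu_1$ have the densities
\[
\pi(a)\lambda(b)\qquad\text{and}\qquad\pi(a)\lambda(b)+\beta\eps\,\Pi(a,b).
\]
The second is nonnegative by \eqref{e:cond}. Since the $\phi_j$ annihilate polynomials, it has mass one, its $A$-marginal is $\pi$, and it gives $b$ the same first four moments as $\lambda$ does. Thus $\nu_0,\nu_1\in\cP$. Under both laws $1/6\le\E A^2\le4$. The objectives $F_{\nu_i}(u)=\int G(au+b)\,d\nu_i$ therefore satisfy $1/8\le F_{\nu_i}''\le5$, and (A5) holds.

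\subhead{Step 4: the optimizers are separated.} Under $\nu_0$, $A$ and $b$ are independent and $b$ is symmetric. Since $G'$ is odd, $F_{\nu_0}'(0)=0$, and the optimizer is $0$.

Integration by parts gives $\int a\kappa'(a)\,da=-1$ and $\int a\kappa^{(j)}(a)\,da=0$ for $j\ge2$. It also gives $\int G'\phi_1=-\int G\phi=-\int\phi^2$. Hence
\[
F_{\nu_1}'(0)=\beta\eps\iint a\,G'(b)\,\Pi(a,b)\,da\,db=\beta\eps\,t_1\int\phi^2<0 .
\]
As $F_{\nu_1}''\le5$, the optimizer under $\nu_1$ is at least
\begin{equation}\label{e:gap}
\min\Big\{1,\ \frac{\beta\eps|t_1|}{5}\int\phi^2\Big\}.
\end{equation}

\subhead{Step 5: the observations agree in law.} Let $\Psi_i^u$ be the distribution function of $Au+b$ under $\nu_i$. Integrating by parts $j$ times in $a$,
\[
\int\kappa^{(j)}(a)\phi_{j+1}(x-au)\,da=u^j\int\kappa(a)\phi_1(x-au)\,da .
\]
Multiplying by $\beta\eps t_j$ and summing over $j$ gives $\Psi_1^u(x)-\Psi_0^u(x)=\beta\eps\,\Gamma_u(x)$.

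For $u\in[0,1]$ and $|y-x|\le1$, \eqref{e:tails} shows that the density of $\nu_0^u$ at $y$ is at least
\[
\frac12\int_0^1\lambda(y-au)\,da\ge\lambda(x)/c .
\]
By \eqref{e:cond}, a sufficiently small constant $\beta$ therefore ensures that
\[
\Psi_0^u(x-\eps)\le\Psi_1^u(x)\le\Psi_0^u(x+\eps)\qquad\text{for all }x\in\R,\ u\in[0,1].
\]
Both distribution functions are continuous in $(u,x)$, and $\Psi_0^u$ is strictly increasing. Hence $S_u=(\Psi_0^u)^{-1}\circ\Psi_1^u$ is jointly measurable, maps $\nu_1^u$ to $\nu_0^u$, and satisfies $|S_u(x)-x|\le\eps$.

Give the instance with law $\nu_0$ exact measurements. Give the instance with law $\nu_1$ the measurements $\hat x_n=\hat y_n=S_{u_n}(x_n)$. Both satisfy (A4). The errors have conditional mean zero because $\nu_0^u$ and $\nu_1^u$ have the same mean. In both instances $\hat y_n=\hat x_n$, and the conditional law of $\hat x_n$ is $\nu_0^{u_n}$. Now combine \eqref{e:two} and \eqref{e:gap} with the values of $\eps|t_1|$ from Step 2.
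\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:thin}]
Lemma~\ref{t:fit} uses neither (I) nor the recursion \eqref{e:alg}. Fix $n\notin\cN$ and let $F_n^\circ(u)=\int G_n(Au+b)\,d\nu_n$. By \eqref{e:dual}, $|F_n^\circ-F_n|\le c\Delta_n$ on $\U^{(n)}$. By \eqref{e:zeta}, $\widehat F_n-F_n^\circ$ is $\sigma\zeta_n$-Lipschitz. Put $t=\|v_{n+1}-u_n^*\|$. Strong convexity and $\widehat F_n(v_{n+1})\le\widehat F_n(u_n^*)$ give
\[
\tfrac12\mu t^2\le F_n(v_{n+1})-F_n(u_n^*)\le c\Delta_n+\sigma\zeta_nt .
\]
Thus $\E t^2\le c\,\E[\Delta_n+\zeta_n^2]\le c(\eps+h)$. The upper bound follows because $\|\tilde u_{n+1}\|\le t+\psi_n$ and $\cN$ is finite.

For the converse, take $r_n\equiv0$, $g_x(x)=g_y(x)=x^2/4$, and $b=\pm1$ with equal probabilities. In the first instance $A=1$ and measurements are exact, so the optimizer is $0$. In the second instance $A=1-\sqrt\eps\,b$ and $\hat x_n=\hat y_n=u_n+b_{n+1}$. The measurement error has magnitude $\sqrt\eps\,u_n\le\eps$. The objective is $\frac12[(1+\eps)u^2-2\sqrt\eps\,u+1]$, with optimizer $\sqrt\eps/(1+\eps)\ge\frac23\sqrt\eps$. The observations in the two instances have the same law, and \eqref{e:two} completes the proof.
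\end{proof}

\end{document}
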